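# Random Search Hyper-Parameter Tuning: Optimal Stopping and Budget Allocation Without a Model, and the Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning by random search requires deciding which training runs to continue and when to end the search. The best decisions are known when the distribution of the learning curves is given. We determine exactly what it costs not to know this distribution. The cost of a search is its final validation error plus the price of its compute, and the benchmark is the best adaptive scheduler that knows the distribution.

For plain random search, a simple stopping rule is within a factor $1.4776\ldots$ of the benchmark for every distribution and every price, and no rule guarantees a smaller factor. When runs last $R$ epochs and can be paused, resumed or abandoned, the optimal factor in the limit of small prices is the root of
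$$\rho=\kappa\Big(1+\frac{e^{-\rho}}{\rho-1}\Big).$$
Here $\kappa=R$ for arbitrary learning curves, and $\kappa=1+\frac12+\dots+\frac1R$ for stochastically monotone Markov curves.

The second case rests on an exact finite-budget theorem. Training only the current best $\lfloor n/j\rfloor$ runs in epoch $j$ stochastically dominates every adaptive scheduler with budget $n$, and no method without a model can do so with fewer epochs.

## 1 Introduction

Random search (Bergstra and Bengio 2012) draws hyperparameter configurations independently from a fixed distribution and keeps the best trained model. In practice it is combined with early stopping, so that weak runs receive only a few epochs. Its user must divide the compute among the runs and decide when to quit. Three things make this difficult:

- Late gains come from rare configurations, about which past trials say little.
- A run that is behind may still win, and the epoch at which this becomes visible is unknown.
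- The value of further compute depends on how it will be divided.

Navon and Bronstein (2022) approached these decisions by estimating the expected gain of iteration $k+1$, with error $O(\sqrt{\log k/k})$. The gain equals $\int_0^1F^k(1-F)$, where $F$ is the distribution function of the accuracy, so it is at most $1/(ek)$. An error bound of that size therefore does not yield a stopping guarantee. Streeter (2019) found the optimal way to divide compute when the distribution of the curves is known. He asked how close one can come without it, and studied the question experimentally.

In this work we compare a method that knows nothing directly with the best scheduler that knows the distribution. We find the optimal guarantee for stopping, for allocation, and for the two together. The optimal methods do not estimate the expected gain at all.

For example, take runs of 100 epochs and a small price per epoch. On monotone Markov curves, a perfect learning-curve model can improve the total cost by a factor of at most $5.19\ldots$, and this bound is sharp. On arbitrary curves the factor is just above 100, and early stopping cannot reduce it.

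### 1.1 Proof overview

**Allocation.** A scheduler with budget $n$ brings at most $\lfloor n/j\rfloor$ runs to epoch $j$. We keep these caps and drop the budget constraint. Under caps, the optimal scheduler turns out not to depend on the distribution: it proceeds epoch by epoch and keeps the leaders. To prove this, we extend that procedure to partly explored states and show that no single deviation improves it.

**Stopping.** We measure the price of each trial relative to the current best error, and stop when these relative prices sum to a constant $\theta$. On this clock, a supermartingale compares our rule with every stopping time. The argument needs only that the expected improvement never increases.

**Lower bound.** We hide a rare perfect configuration at an unknown epoch. Jensen's inequality shows that neither an uneven division of compute nor a random stopping time can help.

## 2 Related work

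Earlier work falls into four groups.

**Expected gain.** Dodge et al. (2019) report expected performance as a function of the budget, and Navon and Bronstein (2022) estimate its next increment. Neither compares a decision rule with the optimal one.

**Known distribution.** Optimal search goes back to Chow and Robbins (1961), Weitzman (1979) and Gittins (1979). Streeter (2019) showed that the expected time to reach a target accuracy is minimized by repeating one single-run stopping rule. Our Lemma 5.1 adapts his decomposition. Swersky, Snoek and Adams (2014) pause and resume runs using a fitted model.

**Stopping without a model.** Chawla et al. (2020) used ski rental to obtain the ratio $e/(e-1)$ against the best stopping time in hindsight, which applies to plain random search. Schlag and Zapechelnyuk (2021) study discounted search without a prior, and Hartline, Johnsen and Shah (2024) study prior-independent ski rental. The value $1.478$ also appears in Cardas, Perotin and Simon (2026), as the deterministic ratio for ski rental with a uniformly timed signal. Randomization lowers the ratio in their problem but not in ours.

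**Allocation without a model.** Luby, Sinclair and Zuckerman (1993) proved that a logarithmic overhead is necessary and sufficient for restarts, when runs reveal nothing before they succeed. Our hard monotone laws use their idea of an unknown success time. Successive Halving and Hyperband (Jamieson and Talwalkar 2016; Li et al. 2018) do use intermediate errors. Their guarantees are stated through convergence envelopes rather than against the best scheduler.

The harmonic profile comes from Successive Rejects (Audibert, Bubeck and Munos 2010). The closest precursors of Theorem 4.2 are Gupta and Miescke (1984), for log-concave exponential families, and Yang (2025), for independent increments. Both show that keeping the leaders is optimal among procedures that advance all survivors together. We use a coupling by rank as Yang does, but our competitor may interleave and resume runs in any order.

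As in Streeter's setting, our schedulers see only errors and do not change the sampling distribution.

## 3 Preliminaries

### 3.1 Learning curves and schedulers

Configuration $i$ has a learning curve $(X_i(1),\dots,X_i(R))\in[0,1]^R$, where $X_i(j)$ is its validation error after $j$ epochs. The curves are i.i.d. with law $P$, and we set $X_i(0)=1$. Plain random search is the case $R=1$.

**Definition 3.1.** At each step a *scheduler* either stops, or trains one new or unfinished configuration for one more epoch and sees its error. New configurations are taken in order. Decisions may depend on all errors seen and on an independent random seed.

Let $N$ be the number of epochs used, and let $Y$ be the smallest error seen, or $1$ if $N=0$. For a price $c>0$ per epoch, define
$$J_P(\pi)=\mathbb E[Y+cN],\qquad \mathrm{OPT}(P)=\inf_\pi J_P(\pi)\le1 .$$

The infimum is taken separately for each $P$, so the benchmark knows $P$.

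**Definition 3.2.** A law is *monotone* if the curve is a Markov chain, possibly time-inhomogeneous, in which a smaller current error makes the next error stochastically smaller. Equivalently, the curve can be generated as
$$X(j)=f_j(X(j-1),\xi_j),$$
with independent uniform variables $\xi_j$ and measurable functions $f_j$ that are nondecreasing in the first argument. We write $\mathcal M_R$ for the monotone laws and $\mathcal A_R$ for all laws.

Curves with a monotone law may cross, and they need not decrease or converge. Examples include independent errors, random walks on the logit scale, sampled one-dimensional diffusions, and plateaus followed by sudden drops. Note that $\mathcal M_1=\mathcal A_1$.

**Definition 3.3.** A pair $(\rho,r)$ is *attainable* on a class $\mathcal C$ if
$$\limsup_{c\to0}\ \inf_\pi\ \sup_{P\in\mathcal C}\big(J_P(\pi)-\rho\,\mathrm{OPT}(P)\big)\le r .$$
The *optimal ratio* is the least $\rho$ for which $(\rho,0)$ is attainable.

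### 3.2 Brackets and the clock rule

**Definition 3.4.** Given integer caps $n_1\ge\dots\ge n_R\ge0$, the *bracket* trains $n_1$ configurations for one epoch. For $j=2,\dots,R$, it gives epoch $j$ to the $n_j$ survivors with the smallest current errors. The *harmonic bracket of size $n$* has $n_j=\lfloor n/j\rfloor$. The number of epochs it uses is
$$D_R(n)=\sum_{j=1}^R\lfloor n/j\rfloor\le nH_R,\qquad\text{where } H_R=\sum_{j=1}^R\frac1j .$$

**Definition 3.5.** Consider a sequence of trials with price $C$ each. Let $Y_k$ be the best error after $k$ trials, with $Y_0=1$. Put
$$h_k=C/Y_k\in(0,\infty],\qquad U_k=\sum_{i<k}h_i,\qquad K=\min\{k:U_{k+1}>\theta\}.$$
The *clock rule* with threshold $\theta>0$ runs $K$ trials, runs one more with probability $(\theta-U_K)/h_K$, and stops. We denote its number of trials by $\tau$.

## 4 Scheduler theorem

Our main result gives the optimal guarantees and the schedulers that achieve them.

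**Theorem 4.1.** *Fix $R\ge1$. Let $\kappa=R$ for the class $\mathcal A_R$ and $\kappa=H_R$ for the class $\mathcal M_R$. A pair with $\rho\ge\kappa$ and $r\ge0$ is attainable if and only if $\theta=\rho+r-1$ satisfies*
$$(\mu-1)e^{-\mu\theta}\le\frac\rho\kappa-1+r\mu\qquad\text{for all }\mu\ge1.\tag{1}$$
*The optimal ratio is the unique root $\rho_\kappa>1$ of*
$$\rho=\kappa\Big(1+\frac{e^{-\rho}}{\rho-1}\Big).\tag{2}$$
*When (1) holds, the clock rule with threshold $\theta$ gives the following bounds for every $c>0$.*

*(a) On $\mathcal A_R$, if each trial is one full training run, then*
$$J_P\le\rho\,\mathrm{OPT}(P)+r .$$

*(b) On $\mathcal M_R$, if each trial is a fresh harmonic bracket of size $n\ge R$, then*
$$J_P\le\rho\Big(\frac{n}{n-R+1}\,\mathrm{OPT}(P)+c(n-1)\Big)+r .$$

The upper bounds rest on two theorems of independent interest. For the first, let $M_j$ be the smallest error that a scheduler sees at epoch $j$, or $1$ if no run reaches that epoch.

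**Theorem 4.2 (allocation).** *Let $P$ be monotone, and let $\varphi:[0,1]^R\to\mathbb R$ be measurable and nondecreasing in each coordinate. Among all schedulers that bring at most $n_j$ configurations to epoch $j$, for every $j$, the bracket with these caps minimizes $\mathbb E\varphi(M_1,\dots,M_R)$.*

*In particular, for every scheduler $\pi$ that uses at most $n$ epochs, the harmonic bracket of size $n$ satisfies*
$$\mathbb P(Y^{\mathrm{bracket}}\le y)\ge\mathbb P(Y^\pi\le y)\qquad\text{for all }y.\tag{3}$$

Proposition 6.3 shows that the budget $D_R(n)$ cannot be reduced by even one epoch.

**Theorem 4.3 (stopping).** *Let $1=Y_0\ge Y_1\ge\dots\ge0$ be adapted to a filtration $(\mathcal F_k)$. Assume that the expected improvement*
$$\Delta_k=\mathbb E[Y_k-Y_{k+1}\mid\mathcal F_k]$$
*is almost surely nonincreasing in $k$. Let $a,b\ge1$, $r\ge0$ and $\theta=b+r-1>0$ satisfy*
$$(\mu-1)e^{-\mu\theta}\le a-1+r\mu\qquad\text{for all }\mu\ge1.\tag{4}$$
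*Then for every integrable stopping time $\sigma$, the clock rule satisfies*
$$\mathbb E[Y_\tau+C\tau]\le\mathbb E[bY_\sigma+aC\sigma]+r .$$

If the trials have i.i.d. errors $Z_k$, with $Z_{k+1}$ independent of $\mathcal F_k$, the assumption holds. Indeed, $\Delta_k=G(Y_k)$ for the nondecreasing function $G(y)=\mathbb E(y-Z_1)^+$. It also holds for some adaptive samplers, such as greedy expected improvement over independent candidates.

## 5 Theorem development

We first derive the upper bounds of Theorem 4.1, and then prove the two theorems they use. Condition (1) forces $\theta>0$. We apply Theorem 4.3 with $a=\rho/\kappa$ and $b=\rho$.

**Proof of (a).** Here $C=cR$, so $aC=\rho c$. Take any scheduler $\pi$ with finite cost, and let $\sigma$ be the number of configurations it starts. Let $\mathcal F_k$ be generated by its seed and the first $k$ complete curves. Then $\sigma$ is a stopping time, $\sigma\le N$, and $Y_\sigma\le Y^\pi$. Theorem 4.3 bounds our cost by $\rho J_P(\pi)+r$. ∎

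For (b) we need two lemmas. A *single-run rule* is a stopping time $\nu\in\{1,\dots,R\}$ of one curve. We write $L=\min_{j\le\nu}X(j)$ for the best error it sees, and $\gamma=n/(n-R+1)$.

**Lemma 5.1.** *If $\mathrm{OPT}(P)<z<1$, then some single-run rule satisfies $\mathbb E(z-L)^+>c\,\mathbb E\nu$.*

*Proof.* See Appendix A. ∎

**Lemma 5.2.** *Let $P$ be monotone, let $n\ge R$, and let $\nu$ be a single-run rule with $p=\mathbb P(L\le z)>0$. The best errors $Z_1,Z_2,\dots$ of independent harmonic brackets of size $n$ can be realized as an adapted sequence, with $Z_{k+1}$ independent of $\mathcal F_k$, so that some stopping time $\sigma$ satisfies*
$$Z_\sigma\le z,\qquad\mathbb EZ_\sigma\le\mathbb E[L\mid L\le z],\qquad n\,\mathbb E\sigma\le\gamma\,\frac{\mathbb E\nu}p+n-1 .$$

*Proof.* See Appendix B. ∎

**Proof of (b).** Here $C=cD_R(n)$, so $aC\le\rho cn$. Theorem 4.3 gives
$$J_P\le\rho\,\mathbb E[Y_\sigma+cn\sigma]+r .$$
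If $\mathrm{OPT}(P)=1$, take $\sigma=0$. Otherwise choose $z\in(\mathrm{OPT}(P),1)$ and the rule of Lemma 5.1. It has $p>0$ and
$$\mathbb E[L\mid L\le z]+\frac{c\,\mathbb E\nu}p=z-\frac{\mathbb E(z-L)^+-c\,\mathbb E\nu}p<z .$$
Since $\gamma\ge1$, the stopping time of Lemma 5.2 satisfies
$$\mathbb E[Y_\sigma+cn\sigma]\le\gamma z+c(n-1).$$
Letting $z$ decrease to $\mathrm{OPT}(P)$ proves (b). ∎

To obtain attainability on $\mathcal M_R$, put $\delta=c(R-1)$ and $n=R+\lfloor\sqrt{(R-1)/c}\rfloor$. Then $\gamma\le1+\sqrt\delta$ and $c(n-1)\le\delta+\sqrt\delta$. Hence
$$J_P\le\rho\,\mathrm{OPT}(P)+r+\rho\,(2\sqrt\delta+\delta),$$
and the last term vanishes as $c\to0$.

### 5.1 Allocation development

**Proof of Theorem 4.2.** Fix a scheduler that respects the caps, and condition on its seed. It uses only configurations $1,\dots,n_1$.

A *state* $s$ lists the number $N_i$ of epochs given to each configuration and all errors seen. Given the history that led to $s$, the unseen parts of the curves are independent Markov chains started from their last seen values. Put
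$$O_j=\{i:N_i\ge j\},\qquad d_j=n_j-|O_j|\ge0 .$$

The *completion* of $s$ fills the unused places one epoch at a time. Start with $A_0=\{1,\dots,n_1\}$. For $j=1,\dots,R$, let $A_j$ consist of

- all of $O_j$, and
- the $d_j$ members of $A_{j-1}\setminus O_j$ with the smallest errors at epoch $j-1$, with ties broken by index.

The members of $A_j\setminus O_j$ then receive epoch $j$. This is well defined because $O_j\subseteq A_{j-1}$ and $|A_{j-1}|\ge n_j$. Let $V(s)$ be the expected value of $\varphi(M_1,\dots,M_R)$ after the completion.

The completion of the empty state is the bracket. A completion only adds observations, so at the state where the scheduler stops, $V$ is at most the scheduler's own value of $\varphi$. By Lemma 5.3 below, $V$ is a submartingale along the scheduler's run, which has at most $\sum_jn_j$ steps. Therefore
$$\mathbb E\varphi(M^{\mathrm{bracket}})=V(\emptyset)\le\mathbb EV(s_{\mathrm{final}})\le\mathbb E\varphi(M^\pi).$$

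A scheduler with budget $n$ respects the caps $\lfloor n/j\rfloor$. Taking $\varphi=\mathbf 1\{\min_jM_j>y\}$ gives (3). ∎

**Lemma 5.3.** *If $s'$ is obtained from $s$ by one step that respects the caps, then $\mathbb E[V(s')\mid s]\ge V(s)$.*

*Proof.* Suppose that the step gives epoch $j$ to configuration $i_0$. On the same curves, compare the completion of $s$ with the step followed by the completion of $s'$. Call their sets $A_l$ and $A'_l$. Throughout, $O_l$ and $d_l$ refer to $s$.

The step adds $i_0$ to $O_j$ and changes no other $O_l$. Thus $A'_l=A_l$ for $l<j$. Condition on $s$ and on the errors of all configurations at epochs before $j$. This fixes $A_j$, $A'_j$ and the common values $M_1,\dots,M_{j-1}$.

Both $A_j\setminus O_j$ and $A'_j\setminus O_j$ are subsets of $A_{j-1}\setminus O_j$ of size $d_j$, and the first consists of the members with the smallest errors. Let $x^{(j)}$ and $x'^{(j)}$ be their sorted vectors of errors at epoch $j-1$. Then
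$$x^{(j)}\le x'^{(j)}\quad\text{coordinatewise}.$$

From these starting vectors, both procedures follow the same recursion for $l=j,\dots,R$:

1. Set $y_k=f_l(x^{(l)}_k,\xi_{l,k})$ for $k\le d_l$. Here $\xi_{l,k}$ is the epoch-$l$ uniform variable of the configuration in position $k$.
2. Let $M_l$ be the minimum of $1$, the $y_k$, and the recorded errors $X_i(l)$ for $i\in O_l$.
3. If $l<R$, let $x^{(l+1)}$ list in order the $d_{l+1}$ smallest values among the $y_k$ and the recorded errors $X_i(l)$ for $i\in O_l\setminus O_{l+1}$.

The configurations in step 1 lie outside $O_l$. Their epoch-$l$ uniform variables are therefore independent of $s$ and of everything at earlier epochs. Their identities and positions are determined by that information. So, in each procedure, the $\xi_{l,k}$ are conditionally i.i.d. uniform.

We may thus compute both expectations with the same array $(\xi_{l,k})$. The recorded errors are constants. The maps $f_l$, minima and order statistics are all nondecreasing. By induction, $x^{(l)}\le x'^{(l)}$ and $M_l\le M'_l$ for all $l\ge j$. Applying $\varphi$ and averaging proves the lemma. ∎

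### 5.2 Stopping rule development

**Proof of Theorem 4.3.** Put $\mu_k=\Delta_k/C$. For $u,\mu\ge0$, define
$$v(u,\mu)=re^{\mu u}+(a-1)\int_0^ue^{\mu t}\,dt .$$
This function is at least $r$ and is nondecreasing in $\mu$. The variable $U_{k+1}$ is $\mathcal F_k$-measurable and $h_k\ge C$, so $K$ is a stopping time bounded by $\theta/C$.

*Step 1: a supermartingale.* On $\{k<K\}$, abbreviate $u=U_k$, $h=h_k$ and $\mu=\mu_k$. Since $\mu_{k+1}\le\mu$,
$$
\begin{aligned}
\mathbb E[Y_{k+1}v(U_{k+1},\mu_{k+1})\mid\mathcal F_k]
&\le Y_k(1-\mu h)\,v(u+h,\mu)\\
&\le Y_ke^{-\mu h}\,v(u+h,\mu)\\
&=Y_k\Big(re^{\mu u}+(a-1)\int_{-h}^ue^{\mu t}\,dt\Big)\\
&\le Y_kv(u,\mu)+(a-1)C .
\end{aligned}
$$
Optional stopping at $S=\min(\sigma,K)$ gives
$$\mathbb E\big[Y_Sv(U_S,\mu_S)-(a-1)CS\big]\le r.\tag{5}$$

*Step 2: the remaining costs.* On $\{S=k\}$, define
$$Q=\mathbb E[Y_\tau+C(\tau-k)\mid\mathcal F_k],\qquad Q^*=\mathbb E[bY_\sigma+aC(\sigma-k)\mid\mathcal F_k].$$
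The two expectations in the theorem differ by $\mathbb E[Q-Q^*-(a-1)CS]$. By (5), it suffices to prove
$$Q-Q^*\le Y_kv(U_k,\mu_k).\tag{6}$$

After averaging over its final coin, the clock rule spends from time $k$ onward
$$\sum_{i=k}^{K-1}Y_ih_i+Y_K(\theta-U_K)\le\theta Y_k .$$
Hence $Q\le(1+\theta)Y_k=(b+r)Y_k$. So (6) holds whenever $Q^*\ge bY_k$, and in particular when $\sigma=k$ or $Y_k=0$.

It remains to treat $K=k<\sigma$ with $Y_k>0$. Write $\mu=\mu_k$ and $x=\mathbb E[C(\sigma-k)\mid\mathcal F_k]$. Every later expected improvement is at most $C\mu$, so $\mathbb E[Y_k-Y_\sigma\mid\mathcal F_k]\le\mu x$. Consequently
$$Q^*\ge b(Y_k-\mu x)^++ax\ge Y_k\min(b,a/\mu).$$
If the minimum is $b$, we are done. Otherwise $\mu>0$ and $Q^*\ge aY_k/\mu$.

Put $g=\theta-U_k$. The last trial is run with probability $g/h_k$, so $Q=Y_k(1-g(\mu-1))$. It follows that
$$\frac{\mu(Q-Q^*)}{Y_k}\le(\mu-1)(1-\mu g)-(a-1).$$
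For $\mu\le1$ the right side is nonpositive, because $\mu g\le\mu h_k=\Delta_k/Y_k\le1$. For $\mu>1$, using (4), it is at most
$$(\mu-1)e^{-\mu g}-(a-1)\le(a-1+r\mu)e^{\mu U_k}-(a-1)=\mu\,v(U_k,\mu).$$
This proves (6). ∎

### 5.3 Explicit forms

The function $(\mu-1)e^{-\mu\theta}$ has maximum $e^{-1-\theta}/\theta$, attained at $\mu=1+1/\theta$. For $r=0$, condition (1) therefore reads
$$\rho\ge\kappa\Big(1+\frac{e^{-\rho}}{\rho-1}\Big).$$
The right side decreases from $\infty$ to $\kappa$ on $(1,\infty)$. So (2) has a unique root, and (1) holds exactly for $\rho\ge\rho_\kappa$. Numerically $\rho_1=1.4776\ldots$. Since $\rho_\kappa\ge\rho_1$, we have $\kappa/(\rho_\kappa-1)<\rho_\kappa/(\rho_\kappa-1)<4$, which gives
$$\kappa<\rho_\kappa<\kappa+4e^{-\kappa}.$$

For plain random search, up to the final coin, the rule is to stop when $\sum_kc/Y_k$ reaches $0.4776\ldots$.

Taking $\rho=\kappa=1$ gives an additive guarantee instead. The least $r$ allowed by (1) solves $r=\max_{\mu\ge1}(1-1/\mu)e^{-\mu r}$ and is approximately $0.2905$.

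Theorem 4.2 also covers ordinary halving. The caps $\lfloor n/2^{\lfloor\log_2j\rfloor}\rfloor$ are at least $\lfloor n/j\rfloor$. So one halving bracket satisfies (3) using at most $n(1+\log_2R)$ epochs.

## 6 Lower bound

We now show that these guarantees cannot be improved, even by randomized schedulers. We start from a base law $P_0$ under which searching is nearly useless. Each alternative $P_t$ singles out one type of step. A step of type $t$ sends its curve to $0$ with probability $1-e^{-\lambda_t}$, independently of everything else. The curves are otherwise unchanged.

In a run on $P_0$, let $m_t(k)$ count the steps of type $t$ among the first $k$ steps.

**Lemma 6.1.** *Fix $\mu\ge1$ and $\eta\in(0,1)$. For all small enough $c$, each class of Theorem 4.1 contains a base law and finitely many alternatives, with weights $w_t>0$ summing to one, such that:*

1. *all errors under $P_0$ are at least $1-\eta$;*
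2. *$\sum_tw_t\lambda_tm_t(k)\le\mu ck$ in every run;*
3. *$\mathrm{OPT}(P_t)\le1/(\mu\kappa)+\eta$ for every alternative.*

*Proof.* We use the inequality $1/(1-e^{-\lambda})\le1+1/\lambda$.

For $\mathcal M_R$, let every base curve be identically $1$. The type of a step is its epoch $t$, and
$$w_t=\frac1{tH_R},\qquad\lambda_t=\mu cH_Rt .$$
Each $P_t$ is monotone: take $f_t(x,\xi)=x\mathbf 1\{\xi\le e^{-\lambda_t}\}$, and $f_l(x,\xi)=x$ for $l\ne t$. Property 2 holds with equality. Training fresh configurations for $t$ epochs until a zero appears costs at most
$$ct\Big(1+\frac1{\lambda_t}\Big)\le\frac1{\mu H_R}+cR .$$

For $\mathcal A_R$ we may assume $R\ge2$. Let each base curve be constant, at a level drawn uniformly from $q$ distinct points of $[1-\eta,1]$. A step has type $t$ if it is epoch $R$ of a configuration at the $t$-th level. Put
$$w_t=1/q,\qquad\lambda_t=\mu cRq .$$
Property 2 follows from $\sum_tm_t(k)\le k/R$.

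A scheduler that knows $t$ abandons every other level after one epoch. Each attempt at a zero then takes $q+R-1$ epochs on average, so
$$\mathrm{OPT}(P_t)\le c(q+R)\Big(1+\frac1{\lambda_t}\Big)=\frac1{\mu R}+\frac1{\mu q}+c(q+R).$$
Choose $q\ge2/\eta$, and then take $c$ small. ∎

**Lemma 6.2.** *For these laws, every scheduler with $\mathbb E_0N<\infty$ under $P_0$ satisfies*
$$\sum_tw_tJ_{P_t}\ge\frac1\mu+\Big(1-\frac1\mu\Big)e^{-\mu c\,\mathbb E_0N}-\eta .$$

*Proof.* Run the scheduler under $P_0$ and $P_t$ with the same seed and the same base curves. The two runs agree until a zero appears. Given the base run, the probability of no zero in the first $k\le N$ steps is $e^{-\lambda_tm_t(k)}$.

If there is no zero in the first $k<N$ steps, the scheduler pays for another step. If there is none in all $N$ steps, its final error is at least $1-\eta$. Thus
$$J_{P_t}\ge\mathbb E_0\Big[c\sum_{k=0}^{N-1}e^{-\lambda_tm_t(k)}+e^{-\lambda_tm_t(N)}\Big]-\eta .$$
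By Jensen's inequality and property 2,
$$\sum_tw_te^{-\lambda_tm_t(k)}\ge e^{-\mu ck}.\tag{7}$$
Also $c\sum_{k<N}e^{-\mu ck}\ge(1-e^{-\mu cN})/\mu$. The weighted cost is therefore at least
$$\frac1\mu+\Big(1-\frac1\mu\Big)\mathbb E_0e^{-\mu cN}-\eta .$$
A second use of Jensen's inequality finishes the proof. ∎

**Proof of necessity in Theorem 4.1.** Let $(\rho,r)$ be attainable, and fix $\mu\ge1$ and $\eta\in(0,1)$. For small $c$, some scheduler has $J_P\le\rho\,\mathrm{OPT}(P)+r+\eta$ throughout the class.

On $P_0$ this gives $1-\eta+c\,\mathbb E_0N\le\rho+r+\eta$, so $c\,\mathbb E_0N\le\theta+2\eta$. On the alternatives, the two lemmas give
$$\frac1\mu+\Big(1-\frac1\mu\Big)e^{-\mu(\theta+2\eta)}-\eta\le\rho\Big(\frac1{\mu\kappa}+\eta\Big)+r+\eta .$$
Letting $\eta\to0$ and multiplying by $\mu$ yields (1).

For $r=0$ this excludes every $\rho\in[\kappa,\rho_\kappa)$. Smaller ratios are excluded too, since increasing $\rho$ preserves attainability. ∎

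The same laws show that the harmonic bracket is optimal at every finite budget.

**Proposition 6.3.** *Suppose that, on every monotone law, a scheduler has expected final error no larger than that of any scheduler with budget $n$. Then on the law whose curves are identically $1$, it uses at least $D_R(n)$ epochs in expectation.*

*Proof.* Let $m_j$ be the number of configurations that it brings to epoch $j$ on this law. Now let each curve drop to $0$ at epoch $j$ with probability $p$. By the coupling of Lemma 6.2, the scheduler finds a zero with probability at most $p\,\mathbb Em_j$.

A budget of $n$ suffices to find a zero with probability $1-(1-p)^{\lfloor n/j\rfloor}$. Dividing by $p$ and letting $p\to0$ gives $\mathbb Em_j\ge\lfloor n/j\rfloor$. Summing over $j$ proves the claim. ∎

We can also answer Streeter's question for monotone laws in his own criterion. For $z<1$, let $T_z$ be the number of epochs until an error at most $z$ is seen. Let $T_z^*$ be its least expectation over all schedulers.

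**Corollary 6.4.** *For every monotone law and every target $z<1$, repeating harmonic brackets of size $n\ge R$ gives*
$$\mathbb ET_z\le H_R\Big(\frac n{n-R+1}\,T_z^*+n-1\Big).$$
*No scheduler guarantees $\mathbb ET_z\le\kappa'T_z^*+B$ on $\mathcal M_R$ with constants $\kappa'<H_R$ and $B$.*

*Proof.* Streeter (2019, Theorem 1 and Lemma 1) shows that $T_z^*=\inf_\nu\mathbb E\nu/\mathbb P(L\le z)$, where $\nu$ ranges over single-run rules. Each bracket uses at most $nH_R$ epochs, so Lemma 5.2 gives the upper bound.

For the lower bound we may assume that the scheduler never stops. Take $z=0$ and the monotone laws of Lemma 6.1 with $\mu=1$. By (7), some alternative has $\mathbb ET_0\ge\sum_{k\ge0}e^{-ck}\ge1/c$. Every alternative has $T_0^*\le1/(cH_R)+R$. Now let $c\to0$. ∎

**Conclusion 6.5.** *The optimal guarantees without a model are as follows.*

| Setting | Criterion | Optimal value |
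|---|---|---|
| Plain random search | Cost ratio | $1.4776\ldots$ |
| Plain random search | Additive regret, as $c\to0$ | $\approx0.2905$ |
| Monotone curves | Epochs needed to match budget $n$ | $\sum_{j\le R}\lfloor n/j\rfloor$ |
| Monotone curves | Cost ratio, as $c\to0$ | $\rho_{H_R}=H_R+O(1/R)$ |
| Arbitrary curves | Cost ratio | $\rho_R=R+O(e^{-R})$ |

## 7 Conclusion

We determined how well random search can be scheduled and stopped without knowing the distribution of its learning curves. For monotone Markov curves, harmonic brackets stopped by the clock rule attain the optimal ratio, which is $\ln R+O(1)$. For arbitrary curves, full training runs stopped by the same rule are optimal. Worst-case gains from early stopping therefore require an assumption on the curves.

Three questions remain open. The first is the exact optimal guarantee at a fixed price $c$, where our upper bounds apply but our cost lower bounds are asymptotic. The second is the ratio for classes between $\mathcal M_R$ and $\mathcal A_R$, such as curves in which fast starters are systematically overtaken. The third is the corresponding problem for methods that also choose where to sample, such as Bayesian optimization with correlated candidates.

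## Appendix A

**Proof of Lemma 5.1.** Take a scheduler with $\mathbb E[Y+cN]<z$. Let $N_i$ be the total number of epochs it gives to configuration $i$, and let $L_i=\min_{0\le j\le N_i}X_i(j)$. Then $N=\sum_iN_i$ and $z-Y\le\sum_i(z-L_i)^+$. Hence
$$\sum_i\mathbb E\big[(z-L_i)^+-cN_i\big]>0 .$$
The series converges absolutely, because $(z-L_i)^+\le N_i$ and $\mathbb EN<\infty$.

Choose an $i$ whose term is positive. By Fubini's theorem, we can fix the seed and all other curves so that the expectation over $X_i$ remains positive. With these fixed, whether the scheduler ever requests epoch $j+1$ of configuration $i$ depends only on $X_i(1),\dots,X_i(j)$. So $\nu=N_i$ is a stopping time of that curve.

The event $\{\nu=0\}$ is either certain or impossible. If it were certain, the expectation would be zero, since $z<1$. Thus $\nu\ge1$. ∎

## Appendix B

**Proof of Lemma 5.2.** Apply $\nu$ to an infinite sequence of fresh curves. Divide the sequence into blocks, closing a block after the first curve that brings its epoch count to at least $n-R+1$. The blocks are i.i.d., and each uses at most $(n-R)+R=n$ epochs.

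Each block is therefore a scheduler with budget $n$. By (3), its best error $Z'_k$ is stochastically at least the best error of a harmonic bracket. Using a quantile coupling, independently for each block, we attach a variable $Z_k\le Z'_k$ with the bracket's distribution. Let $\mathcal F_k$ be generated by the first $k$ blocks and $Z_1,\dots,Z_k$.

Let $\sigma$ be the index of the block that contains the first curve with $L\le z$. This is a stopping time. That curve's best error has the law of $L$ given $L\le z$, and it is at least $Z_\sigma$. This proves the first two claims.

Let $T$ be the number of epochs used up to the end of that curve. Wald's identity gives $\mathbb ET=\mathbb E\nu/p$. Every earlier block contains at least $n-R+1$ epochs, so
$$T\ge(\sigma-1)(n-R+1)+1 .$$
Thus $n\sigma\le n+\gamma(T-1)\le\gamma T+n-1$. Taking expectations proves the third claim. ∎
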